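# Generalized linear complementarity problems without positive feedback are solvable in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n$ Lipschitz equations in which every equation is strongly increasing in its own variable and the signed interaction digraph has no positive cycle. We give a deterministic algorithm which, from the digraph and function values alone, finds the solution to accuracy $\epsilon$ in time $(n\log(K/\epsilon))^{O(\log n)}$. Here $K$ bounds the slopes, the reciprocals of the diagonal slopes and the residual at the origin. The time is polynomial if every strong component of the digraph is strongly 2-connected or has a planar equation–variable graph. Consequently, a generalized linear complementarity problem with rational data can be solved exactly in quasi-polynomial time whenever the signs of its entries force its matrix to be a vertical block $P$-matrix. For these problems the same bound holds for approximating any point of the exponential smoothing path.

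**Key words.** generalized linear complementarity problem – $P$-matrix – sign-nonsingular matrix – feedback – entropy – computational complexity

## 1. Introduction

Let $N\in\Re^{m_0\times n}$ be divided into row blocks $N^1,\dots,N^n$, with $m_i$ rows in $N^i$, and let $q\in\Re^{m_0}$ be divided in the same way. Write $W^i(x)=N^ix+q^i$. The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [5] asks for a zero of the mapping

$$H_i(x,0)=\min\{x_i,W^i_1(x),\dots,W^i_{m_i}(x)\},\qquad i=1,\dots,n. \tag{1}$$

Peng and Lin [18] replaced (1) by

$$H_i(x,t)=-t\ln\Big(e^{-x_i/t}+\sum_{j=1}^{m_i}e^{-W^i_j(x)/t}\Big),\qquad t>0, \tag{2}$$

and traced the zeros of (2) as $t$ decreases.

Suppose $N$ is a vertical block $P$-matrix, that is, every square matrix formed by taking one row from each block has positive principal minors. Then the solution is unique and their method converges linearly. Its proven rate, however, depends on a bound for the inverse Jacobian, which can be exponential in the length of the data. Whether the $P$-property alone makes the problem tractable is open. The question is equivalent to the one for square $P$-matrices [3].

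The known efficient methods need more than uniqueness. Interior point methods are polynomial when the handicap of the matrix is polynomially bounded [13,15], even if this holds only after an unknown scaling [6]. Other methods use a reduction to linear programming [16], or tridiagonal and Hessenberg structure [8]. A recent algorithm of OpenAI, described and extended in [1], finds fixed points of contractions in the maximum norm in polynomial time.

A classical criterion for uniqueness ignores magnitudes altogether: the system has *no positive feedback cycle*. It comes from qualitative economics [2] and from the univalence theorem of Gale and Nikaido [7]. In biology it is known as Thomas' rule, proved by Soulé [21]. Negative cycles of arbitrarily large gain are allowed, so the system need not be a contraction, and its handicap can be exponential under every scaling (see Sect. 7). Kakimura [11] gave an efficient algorithm for sign-solvable problems, in which the signs of the data determine the signs of the solution. Here the signs guarantee only uniqueness.

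We show that this criterion also leads to a fast algorithm.

- For Lipschitz systems with strongly increasing diagonal and no positive cycle, the solution can be approximated in time quasi-polynomial in the dimension and in the number of digits (Theorem 4). An equation may involve any number of variables.
- For such systems the time is polynomial if each strong component is strongly 2-connected or has a planar equation–variable graph.
- If the signs of $N$ force the vertical block $P$-property, the same bounds hold for solving (1) exactly and (2) approximately (Theorem 5).

We know of no earlier quasi-polynomial bound for this class, even when all $m_i=1$.

The method does not follow a path. It keeps probability distributions for small groups of coordinates of the unknown solution, and chooses them by maximizing entropy, the function dual to the smoothing in (2). A count of sign changes, combined with a fixed point theorem, shows that either these distributions are concentrated near one point or a single function value refutes them.

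Several ingredients are borrowed. Consistent local distributions go back to Vorob'ev [22] and to Sherali and Adams [20]. The planar count is a discrete index theorem of the kind used in [9], applied to Kasteleyn's signs [12]. The entropy argument is that of totally corrective boosting [23], and the discrete fixed point step follows [10]. Fixed point theorems were used to obtain balanced queries in [4], and weights on guesses of a few coordinates appear in the method described in [1]. To pass beyond planar graphs we use the structure theorems of Lovász [14], Robertson, Seymour and Thomas [19], and McCuaig [17].

Section 2 collects definitions and elementary facts. Section 3 constructs the count of sign changes, which we call an index formula. Section 4 uses it to test local distributions, and Sect. 5 gives the basic algorithm. General systems are treated in Sect. 6 and the GLCP in Sect. 7. Some remarks close the paper.

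Throughout, $\|\cdot\|$ is the maximum norm, $K,R\ge2$ are integers and $0<\epsilon<1$. A *slope* of $H_i$ in $x_k$ is a difference quotient taken when only $x_k$ changes. A mapping is given by an oracle that returns a component at a rational point to within $2^{-b}$. Time counts bit operations, and an oracle call costs $b$ plus the length of the point. In bounds with exponent $O(\log n)$ we take $n\ge2$.

## 2. Preliminaries

Let $\mathcal D$ be a loopless digraph on $\{1,\dots,n\}$ whose arcs carry signs. It may contain arcs $k\to i$ of both signs. Cycles are directed and simple. A cycle is *positive* if the product of its signs is $+1$.

**Definition 1.** *A mapping $H:\Re^n\to\Re^n$ is a $K$-network on $\mathcal D$ if*

*(1) the slopes of $H_i$ in $x_i$ lie in $[1/K,K]$;*

*(2) for $k\ne i$, the slopes of $H_i$ in $x_k$ lie in $[-K,K]$. Such a slope can be negative only if $\mathcal D$ has a positive arc $k\to i$, and positive only if $\mathcal D$ has a negative arc $k\to i$.*

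For $H(x)=x-f(x)$, the arc signs are those of the dependence of $f_i$ on $x_k$.

**Lemma 1.** *Suppose $H$ is a $K$-network on a digraph without positive cycles, and put $C=(nK^2)^n$. Then*

$$\|x-x'\|\le C\,\|H(x)-H(x')\|\qquad\text{for all }x,x', \tag{3}$$

*and $H$ has exactly one zero.*

*Proof.* Changing one coordinate at a time gives $H(x)-H(x')=A(x-x')$, where the entries of $A$ obey the restrictions of Definition 1. In the expansion of $\det A$, a cycle of a permutation contributes minus the sign of the corresponding cycle of $\mathcal D$. So all terms are nonnegative and $\det A\ge K^{-n}$. Cramer's rule gives (3). By (3), $H$ is injective with closed range. The range is open by invariance of domain, so $H$ is onto. □

**Lemma 2.** *In the setting of Lemma 1, let $\|H(0)\|\le R$. To find the zero within $\epsilon$, it suffices to solve one $K$-network on each strong component of $\mathcal D$, obtained by fixing the variables of the other components. In these subproblems $\log R$ and $\log(1/\epsilon)$ grow by an additive term $O(n^2\log(nK))$.*

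*Proof.* Solve the components in topological order, each to accuracy $\epsilon'=\epsilon/(2nKC)^n$. Suppose the earlier variables have error at most $e$. Then the true values of the current variables have residual at most $nKe$ in the current subproblem. By (3), the new error is at most $\epsilon'+nKCe$. Hence all errors stay below $\epsilon$. The fixed values have norm at most $CR+1$, so each residual at the origin is at most $R+nK(CR+1)$. □

It is convenient also to allow equations that are not attached to particular variables. Let $U$ be a set of $p$ equations and $V$ a set of $p$ variables. A *pattern* is a matrix $\sigma\in\{0,\pm1\}^{U\times V}$. Its bipartite graph $G$ joins $u$ to $v$ when $\sigma_{uv}\ne0$. We call $\sigma$ a *signing* of $G$, and write $\partial u$ for the set of neighbours of $u$. *Switching* means multiplying some rows and columns by $-1$.

**Definition 2.** *A pattern is sign-nonsingular (SNS) if the expansion of its determinant has a nonzero term and all nonzero terms have the same sign. A mapping $F:\Re^V\to\Re^U$ is a strict $K$-system with pattern $\sigma$ if $F_u$ depends only on the variables in $\partial u$ and, for $v\in\partial u$, its slopes in $z_v$ multiplied by $\sigma_{uv}$ lie in $[1/K,K]$.*

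If $G$ has a perfect matching, we can reorder and switch the rows so that $U=V$ and $\sigma_{uu}=1$. We then call $\sigma$ *normalized*. Its digraph has an arc $v\to u$ of sign $-\sigma_{uv}$ for each nonzero off-diagonal entry. A normalized pattern is SNS exactly when this digraph has no positive cycle [2]. Thus Lemmas 1 and 2 apply to strict systems with SNS patterns.

The digraph is strongly connected exactly when $G$ is *matching covered*, that is, connected with every edge in a perfect matching.

A vector $s\in\{\pm1\}^V$ is *monochromatic at $u$* if $\sigma_{uv}s_v$ has the same value for all $v\in\partial u$.

**Lemma 3.** *Suppose $G$ is matching covered and $\sigma$ is normalized.*

*(i) For every $v_0$ there is a sign vector that is monochromatic at no $u\ne v_0$.*

*(ii) If $\sigma$ is not SNS, there is a sign vector that is monochromatic nowhere.*

*(iii) Any two SNS signings of $G$ differ by a switching, which can be found in polynomial time.*

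*Proof.* Signs given on a nonempty set $S$ can be extended as follows. Take an arc $v\to u$ leaving $S$, put $s_u=-\sigma_{uv}s_v$, and add $u$ to $S$. The resulting vector is not monochromatic at any added $u$. For (i), start from $\{v_0\}$. For (ii), start from a positive cycle, on which the same rule can be satisfied along every arc.

For (iii), normalize both signings along one perfect matching. Their ratio has product $1$ on every cycle, and hence on every closed directed walk. By strong connectivity it has the form $d_ud_v$ with $d\in\{\pm1\}^V$, and $d$ is found by a graph search. □

**Definition 3.** *Let $\Omega$ be a finite set. A consistent family $\nu$ consists of a probability distribution $\nu_T$ on $\Omega^T$ for every nonempty $T\subseteq V$ with $|T|\le7$, such that $\nu_{T'}$ is the marginal of $\nu_T$ whenever $T'\subseteq T$.*

We write $w_v$ for the coordinates, and $\mathrm P$, $\mathrm E$ for probabilities and expectations under $\nu$. The expectation of a sum of functions of at most seven coordinates each is taken term by term. A consistent family need not come from one distribution on $\Omega^V$, but the following standard fact [22] is a substitute.

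**Lemma 4.** *Let $\Gamma$ be a graph on $V$ of treewidth at most 2, and let $a\in V$. Some distribution on $\Omega^V$ agrees with $\nu$ on every set $\{a,v\}$ and on every set $\{a,v,v'\}$ with $vv'\in\Gamma$.*

*Proof.* Add $a$ to every bag of a tree decomposition. Sample the bags along the tree, each conditionally on its intersection with its parent. □

## 3. Index formulas

For an SNS pattern, every sign vector is monochromatic somewhere. We need a form of this statement that remains true for consistent families. Put $\Lambda=4p^2$.

**Definition 4.** *An index formula for $\sigma$ consists of polynomials*

$$D_u(s)=b_u+\sum_{vv'\in\Gamma_u}c^u_{vv'}s_vs_{v'},\qquad u\in U,$$

*with coefficients in $\frac12\mathbb Z$, such that*

**(I1)** *$\Gamma_u$ is a graph on $V$ of treewidth at most 2, and $|b_u|+\sum|c^u_{vv'}|\le\Lambda$;*

**(I2)** *$D_u(s)\le2$ if $s$ is monochromatic at $u$, and $D_u(s)\le0$ otherwise;*

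**(I3)** *$\sum_u\mathrm E\,D_u(s)\ge2$ for every consistent family on $\{\pm1\}$.*

Switching carries index formulas to index formulas. If $G$ is matching covered, a signing with an index formula is SNS. This follows from Lemma 3(ii), by applying (I3) to point masses.

**Lemma 5.** *Every planar matching covered bipartite graph with $p\ge2$ has a signing with an index formula.*

*Proof.* The graph is 2-connected, so in a plane drawing every face $f$ is bounded by a cycle, of length $2k_f$ say. Let there be $e$ edges and $r$ faces. Then $\sum_fk_f=e$, and Euler's formula gives $e-r=2p-2$.

Choose signs whose product around each face $f$ is $(-1)^{k_f+1}$. This can be done along a spanning tree of the dual graph, because the prescribed products multiply to $(-1)^{e+r}=1$.

A *corner* at $u\in U$ is a pair of edges $uv,uv'$ that are consecutive around $u$. Call it a *change* if $\sigma_{uv}s_v\ne\sigma_{uv'}s_{v'}$. Define

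$$D_u(s)=2-(\text{number of changes at }u).$$

This is a polynomial of the required form, with $\Gamma_u$ a cycle or an edge on $\partial u$. Its coefficients have absolute sum at most $p+2$. The number of changes is even, and it is zero only when $s$ is monochromatic at $u$. So (I1) and (I2) hold.

The face $f$ has $k_f$ corners at equations. If all of them were changes, the product of the signs around $f$ would be $(-1)^{k_f}$. Hence at most $k_f-1$ of them are changes. This bound also holds in expectation, by Lemma 4 applied to the cyclic sequence of variables of $f$. Summing over the faces, the expected number of changes is at most $e-r=2p-2$. This is (I3). □

A *brace* is a matching covered bipartite graph with at least four vertices in which any two disjoint edges extend to a perfect matching.

Suppose that graphs $G_1,G_2,G_3$ pairwise intersect exactly in a 4-cycle $Z$, and that each has a vertex outside $Z$. Their union, with any subset of the edges of $Z$ deleted, is called a *trisum*.

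**Theorem 1.** [17,19] *A brace that has an SNS signing is planar, or is the Heawood graph, or is a trisum of three braces that have SNS signings. Such a decomposition can be found in polynomial time.*

The Heawood graph is the incidence graph of the seven points and seven lines of the Fano plane.

**Lemma 6.** *Every brace that has an SNS signing has a signing with an index formula.*

*Proof.* We start with an observation. In a brace, two opposite edges of a 4-cycle extend to a perfect matching, and they can be exchanged for the other two. Hence in an SNS signing every 4-cycle has sign product $-1$. The three 4-cycles of $K_{2,3}$ have total product $+1$. So a brace with an SNS signing contains no $K_{2,3}$.

We use induction along Theorem 1, with one additional requirement:

$(*)$ $\Gamma_u$ contains every pair $v,v'\in\partial u$ that has a second common neighbour.

Edges of $\Gamma_u$ may have coefficient zero. The bound on the coefficients is checked at the end.

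*Planar braces.* Use Lemma 5, and add the pairs required by $(*)$ as chords of $\Gamma_u$. Suppose two chords $v_1v_2$ and $v_3v_4$ cross. Their second common neighbours are distinct, since there is no $K_{2,3}$. The two resulting 4-cycles then meet only at $u$ and cross there, which is impossible in the plane. Thus $\Gamma_u$ is outerplanar and has treewidth at most 2.

*The Heawood graph.* Take all signs positive. For $\partial u=\{a,b,c\}$ put $D_u=(1+s_as_b+s_bs_c+s_as_c)/2$. This equals 2 at monochromatic vectors and 0 elsewhere. Every 2-colouring of the Fano plane has a monochromatic line. Since $p=7$, a consistent family comes from a single distribution, so (I3) holds. There are no 4-cycles, so $(*)$ is empty.

*Trisums.* Let $D^i_u$ be the formulas for $G_i$. Their signings are SNS, so each has product $-1$ on $Z$. After switching we may assume that they agree on $Z$, and then they define a signing of $G$. Let $Z$ have equations $u_1,u_2$ and variables $v_1,v_2$. For $u$ outside $Z$, keep the polynomial of its summand. For $u\in\{u_1,u_2\}$ put

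$$E_u=1+\sigma_{uv_1}\sigma_{uv_2}s_{v_1}s_{v_2},\qquad D_u=D^1_u+D^2_u+D^3_u-2E_u .$$

The sign product on $Z$ gives $E_{u_1}+E_{u_2}=2$. Therefore $\sum_u\mathrm E\,D_u\ge6-4=2$, which is (I3).

If $E_u=0$, then $s$ is monochromatic at $u$ in no summand, and $D_u\le0$. If $E_u=2$, then $D_u\le2$, and $D_u\le0$ unless $s$ is monochromatic at $u$ in all three summands. In that case it is monochromatic at $u$ in their union, and so in $G$. This proves (I2).

For $u\in\{u_1,u_2\}$, the three graphs $\Gamma^i_u$ share only the vertices $v_1,v_2$, which are adjacent in each by $(*)$. Hence their union has treewidth at most 2.

To recover $(*)$, it is enough to see that every 4-cycle of $G$ lies in one summand. Otherwise it has two opposite vertices outside $Z$ in different summands, and its other two vertices are opposite vertices of $Z$. Together with $Z$, this gives a $K_{2,3}$ in a summand.

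Finally, $p-2=\sum_i(p_i-2)$ in a trisum. So the whole decomposition has at most $p$ planar pieces and at most $p$ trisums. The coefficients of $D_u$ therefore have absolute sum at most $p(p+2)+4p\le\Lambda$. □

Both constructions take polynomial time. Combining them with Lemma 3(iii), we obtain the main result of this section.

**Theorem 2.** *Suppose $\sigma$ is SNS, $p\ge2$, and $G$ is either a brace or planar and matching covered. Then an index formula for $\sigma$ can be computed in polynomial time.*

## 4. Testing a consistent family

In this section and the next we use the following assumption.

**Assumption (A).** *$F$ is a strict $K$-system with $p\ge2$. Its pattern is normalized, its graph is matching covered, and an index formula is given. Its zero $z^*$ satisfies $\|z^*\|\le B$ for a given positive integer $B$.*

Let $\Omega=\{-B,\dots,B\}$ and let $\nu$ be a consistent family on $\Omega$. For $z\in(\mathbb Z+\frac12)^V$, put $s_v=\operatorname{sign}(w_v-z_v)$ and

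$$\Phi^\pm_u(z)=\mathrm E\Big[\frac{1\pm s_u}{2}\,D_u(s)\Big]. \tag{4}$$

These quantities are linear in $\nu$. By Lemma 4, for a fixed $u$ they are expectations under one distribution on $\Omega^V$. Hence (I1) and (I2) give

$$\Phi^+_u(z)+\Phi^-_u(z)=\mathrm E\,D_u(s),\qquad \Phi^\pm_u(z)\le2\,\mathrm P(s_u=\pm1), \tag{5}$$

$$|\Phi^\pm_u(z)-\Phi^\pm_u(z')|\le2\Lambda\sum_v\mathrm P(w_v\text{ lies between }z_v\text{ and }z'_v). \tag{6}$$

A positive value of $\Phi^+_u(z)$ shows that $\nu$ puts weight on points where $F_u$ exceeds $F_u(z)$. A positive value of $\Phi_u^-(z)$ shows weight on points where $F_u$ is smaller. If both occur, one of them is incompatible with $F_u=0$. To make this robust against rounding, we first separate the scales of $\nu$.

Fix

$$\theta=\frac1{12p^2},\qquad Q=\frac{2\Lambda p}{\theta}=96p^5,\qquad M=12pK^2Q .$$

For each $v$, *mark* the points $-B$ and $B$. For $k=1,\dots,Q-1$, also mark the least integer $a$ with $\mathrm P(w_v\le a)\ge k/Q$. An open interval between consecutive marks has probability at most $1/Q$.

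Over all $v$ there are at most $pQ$ such intervals. So we can choose $\rho\in\{1,M,\dots,M^{pQ}\}$ such that none has length in $(\rho,M\rho]$.

The *gaps* of $v$ are those intervals that are longer than $M\rho$, together with $(-B-M\rho,-B)$ and $(B,B+M\rho)$. Number them $0,\dots,n_v$ from left to right. The closed interval between two successive gaps is a *cluster*, and has length at most $Q\rho$.

For a gap $I=(\alpha,\beta)$, put $I^\downarrow=\alpha+\frac12$ and $I^\uparrow=\beta-\frac12$. If $I'$ is the next gap, then

$$I^\uparrow-I^\downarrow\ge M\rho-1,\qquad I'^{\downarrow}-I^\uparrow\le Q\rho+1. \tag{7}$$

Let $j=(j_v)$ select one gap $I_v$ for each variable, and define $z(j)_v=I_v^\downarrow$. For an equation $u$, define two further points $z^+(u,j)$ and $z^-(u,j)$ by

$$z^\pm(u,j)_v=\begin{cases}I_v^\uparrow&\text{if }\sigma_{uv}=\pm1,\\ I_v^\downarrow&\text{otherwise,}\end{cases}$$

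where the upper signs go together, as do the lower signs. By (6), passing from $z(j)$ to $z^\pm(u,j)$ changes $\Phi_u^\pm$ by at most $2\Lambda p/Q=\theta$.

The expression (4) has one term for each monomial of $D_u$, and so at most $2p$ terms. Let $\hat\Phi^\pm_u$ result from rounding each term down to a multiple of $\theta/(2p)$. We say that $j$ has the *label $+$ at $u$* if $\hat\Phi^+_u(z^+(u,j))\ge\theta$, and the *label $-$ at $u$* if $\hat\Phi^-_u(z^-(u,j))\ge\theta$. For each of the two signs,

$$\Phi^\pm_u(z(j))\ge3\theta\ \Longrightarrow\ j\text{ has label }\pm\text{ at }u\ \Longrightarrow\ \Phi^\pm_u(z^\pm(u,j))\ge\theta. \tag{8}$$

**Definition 5.** *A conflict is a triple $(u,j,j')$ such that $j$ has label $+$ at $u$, $j'$ has label $-$ at $u$, and $\sigma_{uv}(j'_v-j_v)\le1$ for all $v\in\partial u$, with strict inequality for at least one $v\in\partial u$.*

**Lemma 7.** *Given the gaps and the rounded terms, one can find a conflict, or decide that none exists, in time polynomial in $p$.*

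*Proof.* Try each $u$, and each $v\in\partial u$ as the position of the strict inequality. Every pair $(j_v,j'_v)$ ranges over at most $(Q+2)^2$ values, and the inequalities restrict these pairs separately. Each rounded term depends only on one bag of a tree decomposition of $\Gamma_u$ with $u$ added. These bags have at most four elements.

Partial sums of the terms are multiples of $\theta/(2p)$ of absolute value at most $\Lambda+1$. So dynamic programming along the tree can list, for every assignment to a bag, all attainable pairs of partial sums. □

**Lemma 8.** *If $(u,j,j')$ is a conflict, $z^+=z^+(u,j)$ and $z^-=z^-(u,j')$, then*

$$F_u(z^+)-F_u(z^-)\ge2pK+2 .$$

*Proof.* By (7), $\sigma_{uv}(z^+_v-z^-_v)$ is at least $-(Q\rho+1)$ for every $v\in\partial u$, and at least $M\rho-1$ for one of them. The difference is therefore at least

$$\frac{M\rho-1}{K}-pK(Q\rho+1)\ \ge\ 6pKQ\rho-2pKQ\rho\ \ge\ 2pK+2. \qquad\square$$

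The next lemma is the central step. Its proof uses a fixed point theorem, but the algorithm never computes that fixed point.

**Lemma 9.** *If there is no conflict, then every variable $v$ has a cluster $C_v$ with $\mathrm P(w_v\notin C_v)<3/(4p)$.*

*Proof.* No $j$ has both labels at $u$, since $(u,j,j)$ would be a conflict. Let $\lambda_u(j)$ be $1$, $-1$ or $0$ according as $j$ has label $+$, label $-$ or no label at $u$.

Fix a variable $v_0$ and one of its gaps $j_{v_0}$. We claim that the other gaps can be chosen so that

$$\lambda_u(j)=0\qquad\text{for all }u\ne v_0. \tag{9}$$

By Lemma 3(i), choose a sign vector $\tau$ that is monochromatic at no $u\ne v_0$. Give the box $\prod_{v\ne v_0}[0,n_v]$ the Freudenthal triangulation with diagonal direction $\tau$. In this triangulation, the difference of two vertices of a simplex has all its entries in $\{0,\tau_v\}$, or all its entries in $\{0,-\tau_v\}$. Extend $(\lambda_u)_{u\ne v_0}$ linearly to each simplex.

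By (5) and (8), $\lambda_u\ge0$ on the face $j_u=0$, and $\lambda_u\le0$ on the face $j_u=n_u$. The Poincaré–Miranda theorem therefore gives a zero of the extension.

Take the smallest simplex containing this zero. If some $\lambda_u$ does not vanish at all its vertices, there are vertices $j,j'$ with $\lambda_u(j)=1$ and $\lambda_u(j')=-1$. The numbers $\sigma_{uv}(j'_v-j_v)$, $v\in\partial u$, are at most 1. They are not all equal to 1, because $\tau$ is not monochromatic at $u$. This is a conflict. Hence every vertex of the simplex satisfies (9).

Now evaluate at $z(j)$ for such a vertex. By (5), (8) and (9), we have $\mathrm E\,D_u\le6\theta$ for $u\ne v_0$. Thus (I3) gives $\mathrm E\,D_{v_0}\ge2-6\theta(p-1)$. Using (5) again,

$$\Phi^\pm_{v_0}(z(j))\ \ge\ 2\,\mathrm P(s_{v_0}=\pm1)-6\theta(p-1).$$

If both probabilities were at least $1/(4p)$, both right-hand sides would be at least $6\theta$. Then $j$ would have both labels at $v_0$, which is impossible.

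We have shown that for every variable $v$ and each of its gaps $I$,

$$\mathrm P(w_v<I^\downarrow)<\frac1{4p}\qquad\text{or}\qquad\mathrm P(w_v>I^\downarrow)<\frac1{4p}.$$

The first alternative holds for the lowest gap and fails for the highest. Let $I$ be the last gap for which it holds, and let $C_v$ be the cluster following $I$. The second alternative holds for the next gap, and $I$ itself has probability at most $1/Q\le1/(4p)$. Adding the three bounds proves the lemma. □

## 5. An entropy algorithm and its convergence

Let $\operatorname{Ent}(\nu)$ be the sum of the Shannon entropies of the distributions $\nu_T$, with natural logarithms. Put

$$\gamma=\frac{\theta^2}{8\Lambda^2},\qquad E_0=pK(QM^{pQ}+1).$$

**Algorithm 1.** Let $\mathcal P_0$ be the set of all consistent families on $\Omega$, and set $k:=0$.

**Step 1.** Compute $\nu^k\in\mathcal P_k$ whose entropy is within $\gamma$ of the maximum over $\mathcal P_k$. Form its gaps and search for a conflict.

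**Step 2.** If a conflict is found, take $z^+,z^-$ as in Lemma 8 and evaluate $F_u(z^+)$ to within 1. If the result is at least $pK+1$, choose the cut $\Phi^+_u(z^+)\le0$. Otherwise choose the cut $\Phi^-_u(z^-)\le0$. Go to Step 4.

**Step 3.** If there is no conflict, take the clusters $C_v$ of Lemma 9 and let $y_v$ be the left end of $C_v$. Evaluate $F(y)$ to within 1. If the result has norm at most $E_0+1$, return $y$. Otherwise choose the cut $\sum_v\mathrm P(w_v\notin C_v)\ge1$.

**Step 4.** Let $\mathcal P_{k+1}$ consist of the families in $\mathcal P_k$ that satisfy the chosen cut. Set $k:=k+1$ and go to Step 1.

**Lemma 10.** *Let $c^*\in\Omega^V$ be a nearest integer point to $z^*$. The point mass at $c^*$ satisfies every cut. The family $\nu^k$ violates the $k$th cut by at least $\theta$.*

*Proof.* We have $\|F(c^*)\|\le pK/2$.

In the first case of Step 2, $F_u(z^+)\ge pK$. If the point mass had $\Phi^+_u(z^+)>0$, then (I2) would give $\sigma_{uv}(c^*_v-z^+_v)>0$ for all $v\in\partial u$. Hence $F_u(c^*)\ge pK$, a contradiction.

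In the second case, $F_u(z^+)<pK+2$. Lemma 8 gives $F_u(z^-)<-pK$, and the symmetric argument applies. In both cases the violation by $\nu^k$ follows from (8).

In Step 3, suppose $c^*_v\in C_v$ for all $v$. Then $\|y-z^*\|\le Q\rho+1$, so $\|F(y)\|\le E_0$ and the algorithm would have stopped. So the cut is valid. By Lemma 9, $\nu^k$ violates it by more than $1/4$. □

**Theorem 3.** *Suppose (A) holds. Algorithm 1 returns a point $y$ with $\|F(y)\|\le E_0+2$, in time polynomial in $p$, $\log K$ and $\log B$.*

*Proof.* Let $d(\nu,\nu')=\max_T\|\nu_T-\nu'_T\|_1$. The set $\mathcal P_k$ is compact and convex, and it is nonempty by Lemma 10. Let $\bar\nu$ attain its maximum entropy $h_k$. Entropy is 1-strongly concave in the 1-norm, so

$$\operatorname{Ent}(\nu)\le h_k-\tfrac12d(\nu,\bar\nu)^2\qquad\text{for }\nu\in\mathcal P_k. \tag{10}$$

In particular $d(\nu^k,\bar\nu)\le\sqrt{2\gamma}=\theta/(2\Lambda)$.

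Every cut is $\Lambda$-Lipschitz with respect to $d$. By Lemma 10, each $\nu\in\mathcal P_{k+1}$ has $d(\nu,\nu^k)\ge\theta/\Lambda$, and hence $d(\nu,\bar\nu)\ge\theta/(2\Lambda)$. Now (10) gives $h_{k+1}\le h_k-\gamma$. Since $0\le h_k\le7p^7\ln(2B+1)$, the number of iterations is polynomial.

It remains to implement Step 1. The first $k$ cuts involve at most $2k$ thresholds for each variable. These divide each $\Omega^T$ into at most $(2k+1)^7$ boxes. Making every $\nu_T$ uniform within boxes preserves consistency and the cuts, and does not decrease entropy. So the unknowns can be taken to be the box probabilities $\mu$, which are subject to linear constraints with short rational coefficients.

The objective is a sum of terms $\mu\ln|\text{box}|-\mu\ln\mu$. On $[0,1]$, each term can be approximated within $\eta$ by a minimum of $\operatorname{poly}(1/\eta)$ rational affine functions. An inverse polynomial $\eta$ suffices, so $\nu^k$ is obtained from a linear program of polynomial size.

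The marks and the terms of (4) are computed exactly from the box probabilities. Lemma 7 covers the search for a conflict. Finally, $M^{pQ+1}$ has polynomial length. □

The tolerance $E_0$ does not depend on $B$. Scaling therefore gives any desired accuracy.

**Corollary 1.** *Let $F$ be a strict $K$-system with $\|F(0)\|\le R$, whose pattern satisfies the hypotheses of Theorem 2. Its zero can be found within $\epsilon$ in time polynomial in $p$, $\log K$ and $\log(R/\epsilon)$. The oracle is called only at points of norm at most $RK^{\operatorname{poly}(p)}$, and an error of $\epsilon K^{-\operatorname{poly}(p)}$ is allowed in its answers.*

*Proof.* Normalize the pattern and compute an index formula. With $C=(pK^2)^p$, let $\delta$ be the largest power of two not exceeding $\epsilon/(C(E_0+2))$. The mapping $y\mapsto F(\delta y)/\delta$ satisfies (A) with $B=\lceil CR/\delta\rceil$. If Algorithm 1 returns $y$, then $\delta y$ is within $\epsilon$ of the zero by (3). The last assertion holds because $C$, $E_0$ and $M^{pQ+1}$ are at most $K^{\operatorname{poly}(p)}$. □

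## 6. General networks without positive feedback

We reduce a general system to a brace by eliminating variables. The resulting equations may have many arguments and no simple formula. For this reason it was necessary to allow arbitrary monotone equations in Corollary 1.

Let $G$ be matching covered and bipartite. A set $X$ of vertices is *tight* if every perfect matching has exactly one edge leaving $X$. It is *nontrivial* if both $X$ and its complement have at least three vertices. We use the following standard facts [14,19].

- Contracting a tight set gives a matching covered bipartite graph. Its tight sets, when expanded, are tight in $G$.
- If $G$ has at least four vertices and no nontrivial tight set, it is a brace.
- A nontrivial tight set can be found in polynomial time if one exists.

By counting along perfect matchings, a tight set has one more vertex of one kind than of the other. All edges leaving it start at vertices of the majority kind.

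**Lemma 11.** *Let $F$ be a strict $K$-system with SNS pattern and matching covered graph, where $p\ge2$, and put $C=(pK^2)^p$. In polynomial time one can find partitions $U=U_0\cup U_1$ and $V=V_0\cup V_1$ with the following properties.*

*(i) For each fixed $\xi\in\Re^{V_0}$, the equations $U_1$ form a strict $K$-system in the variables $V_1$. Its pattern is SNS, and its strong components have fewer than $p/2$ variables. Denote its zero by $\zeta(\xi)$.*

*(ii) The mapping $f(\xi)=F_{U_0}(\xi,\zeta(\xi))$ is a strict $C$-system. Its pattern is SNS and computable in polynomial time, and its graph is a brace.*

*Proof.* While the current graph has a nontrivial tight set, contract that set or its complement, choosing one that represents at most $p$ of the $2p$ original vertices. This ends with a brace $G'$. Its vertices are disjoint tight sets of $G$, each of size at most $p$, and possibly singletons.

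Write $X$ for such a set with a majority of variables, and $Y$ for one with a majority of equations. Every edge between different sets joins a variable of some $X$ to an equation of some $Y$.

In each set choose a representative that is incident with an edge leaving the set. Let $U_0$ and $V_0$ consist of the representatives. Let $X^\circ$ and $Y^\circ$ denote the sets with their representatives removed.

If a perfect matching of $G$ restricts to a perfect matching of a set of vertices, then the pattern on that set is SNS. Indeed, all perfect matchings of the set can be completed by the same outside edges. This applies to each $X^\circ$ and $Y^\circ$, by taking a perfect matching through the edge leaving the representative. It also applies to $X\cup Y$ whenever $X$ and $Y$ are adjacent, by taking a perfect matching through an edge between them.

The pattern on $U_1\times V_1$ is block triangular, with first the blocks $X^\circ$ and then the blocks $Y^\circ$. This proves (i).

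For (ii), let $z=(\xi,\zeta(\xi))$ and $z'=(\xi',\zeta(\xi'))$. Write $F(z)-F(z')=A(z-z')$, where $A$ has sign pattern $\sigma$ and nonzero entries of modulus in $[1/K,K]$. Then

$$f(\xi)-f(\xi')=S(\xi-\xi'),$$

where $S$ is the Schur complement of the block $A_{11}$ on $U_1\times V_1$.

Let $u$ represent $Y$ and let $v$ represent $X$. Bordering $A_{11}$ by row $u$ and column $v$ again gives a block triangular matrix. Its diagonal blocks are the other sets of type $X^\circ$, then $X\cup Y$, then the other sets of type $Y^\circ$. Hence

$$S_{uv}=\pm\frac{\det A_{X\cup Y}}{\det A_{X^\circ}\,\det A_{Y^\circ}}, \tag{11}$$

where the sign depends only on the ordering, and an empty determinant is 1.

If $X$ and $Y$ are not adjacent, the numerator vanishes. If they are adjacent, the numerator and the denominator have fixed signs and moduli in $[K^{-p},(pK)^p]$. Thus $f$ is a strict $C$-system with graph $G'$. Its pattern is found by taking $A=\sigma$.

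Finally, take a perfect matching of $G'$. Form $A'$ from $A$ by setting to zero all entries between distinct sets that are not paired by this matching. Then $\det A'_{11}=\det A_{11}$. By (11), the Schur complement of $A'$ retains exactly the entries of $S$ on the matching. So, up to a fixed sign, the corresponding nonzero term of $\det S$ equals $\det A'/\det A_{11}$. Every nonzero term of $\det A'$ is a term of $\det A$. All nonzero terms of $\det S$ therefore have the same sign. □

For a strong component of $\mathcal D$, its *equation–variable graph* joins equation $i$ to variable $k$ when $k=i$ or the component has an arc $k\to i$. The component is *strongly 2-connected* if it has at least three vertices and remains strongly connected after the deletion of any one of them. We can now prove the main result.

**Theorem 4.** *Suppose $\mathcal D$ has no positive cycle and $H$ is a $K$-network on $\mathcal D$ with $\|H(0)\|\le K$. Given $\mathcal D$, $K$, $\epsilon$ and an oracle for $H$, a deterministic algorithm finds the unique zero of $H$ within distance $\epsilon$ in time*

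$$\big(n\log(K/\epsilon)\big)^{O(\log n)}.$$

*If every strong component of $\mathcal D$ is strongly 2-connected or has a planar equation–variable graph, the time is polynomial in $n$ and $\log(K/\epsilon)$.*

*Proof.* We first treat a strict $K$-system $F$ with SNS pattern and $\|F(0)\|\le R$. Split it into strong components by Lemma 2. A component with one variable is solved by bisection.

For a component with $p\ge2$ variables, apply Lemma 11 and use Corollary 1 to solve $f(\xi)=0$. The zero of $f$ is part of the zero of $F$, so $\|f(0)\|\le pC^2R$.

To evaluate $f(\xi)$ within $\delta$, compute $\zeta(\xi)$ recursively within $\delta/(2pK)$, and then call the oracle for $F$. At the end, compute $\zeta(\xi)$ once more. By (3), $\zeta$ is $pKC$-Lipschitz, so it is enough to find $\xi$ within $\epsilon/(2pKC)$.

Every recursive call concerns a subsystem of the original $F$ with some variables fixed. In particular, $K$ does not change. By Lemma 2 and Corollary 1, $\log R$ and $\log(1/\epsilon)$ increase by an additive term $\operatorname{poly}(n)\log K$ at each level. The size of the components is at least halved at each level, so there are at most $1+\log_2n$ levels. Each call performs polynomial work and makes polynomially many further calls. The total time is $(n\log(KR/\epsilon))^{O(\log n)}$.

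Now let $H$ be a network. By Lemma 2, we may assume that $\mathcal D$ is strongly connected and that $\|H(0)\|\le R$, with $\log R$ polynomial. Every arc then lies on a cycle, so there are no parallel arcs of opposite signs. Let $\sigma$ be the normalized SNS pattern whose digraph is $\mathcal D$, and put

$$F_i(x)=H_i(x)+\eta\sum_{k\ne i}\sigma_{ik}x_k,\qquad \frac1\eta=\Big\lceil\frac{4nC^2R}{\epsilon}\Big\rceil ,$$

with $C$ as in Lemma 1. This is a strict $(1/\eta)$-system, and $\log(1/\eta)$ is polynomial. Let $z^*$ be its zero and $x^*$ the zero of $H$. By (3),

$$\|z^*-x^*\|\le Cn\eta\|z^*\|\le Cn\eta\big(\|z^*-x^*\|+CR\big).$$

Hence $\|z^*-x^*\|\le\epsilon/2$. It suffices to find $z^*$ within $\epsilon/2$, which proves the first assertion.

For the second assertion, suppose there is a nontrivial tight set. Passing to its complement if necessary, we may assume it has a majority of variables. It then consists of a set $J$ of equations and the variables $J\cup\{v\}$. All arcs entering $J$ come from $v$, so deleting $v$ destroys strong connectivity. Thus a strongly 2-connected component gives a brace. In both of the stated cases, Corollary 1 (or bisection, for a single variable) applies without recursion. □

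**Corollary 2.** *Let $f:[0,1]^n\to[0,1]^n$ have all slopes in $[-K,K]$, with $f_i$ nonincreasing in $x_i$. Suppose the signs of its other dependences are recorded in a given digraph without positive cycles. Then $f$ has a unique fixed point, which can be found within distance $\epsilon$ in the time bounds of Theorem 4.*

*Proof.* Let $\pi$ be the projection onto the cube. The mapping $H(x)=x-f(\pi(x))$ is a $(K+1)$-network on that digraph, and its zeros are the fixed points of $f$. □

## 7. Application to GLCP

Let $\mathcal D(N)$ have an arc $k\to i$ of sign $-\operatorname{sign}N^i_{jk}$ whenever $k\ne i$ and $N^i_{jk}\ne0$ for some row $j$. We call $N$ a *sign-$P$-matrix* if every vertical block matrix of the same type and with the same signs is a vertical block $P$-matrix.

**Lemma 12.** *$N$ is a sign-$P$-matrix if and only if $N^i_{ji}>0$ for all $i,j$ and $\mathcal D(N)$ has no positive cycle.*

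*Proof.* Suppose the two conditions hold, and select one row from each block. As in Lemma 1, all terms of each principal minor are nonnegative, and the diagonal term is positive.

Conversely, the first condition is necessary because of the minors of order one. If there is a positive cycle, select for each of its vertices a row that produces the incoming arc. Making these entries large in modulus makes the principal minor on the cycle negative. □

**Theorem 5.** *Let $N$ be a rational sign-$P$-matrix, let $q$ be rational, and let $L$ be the binary length of $(N,q)$.*

*(i) The exact solution of the GLCP can be computed deterministically in time $L^{O(\log n)}$.*

*(ii) For rational $t>0$ of length $L_t$, the unique zero of (2) can be computed within distance $\epsilon$ in time $(L+L_t+\log(1/\epsilon))^{O(\log n)}$.*

*Both bounds are polynomial if every strong component of $\mathcal D(N)$ is strongly 2-connected or has a planar equation–variable graph.*

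*Proof.* For $t\ge0$, a slope of $H_i(\cdot,t)$ in $x_k$ is a convex combination of the $k$th entries of the $i$th unit row and of the rows of $N^i$. Also $\|H(0,t)\|\le\|q\|+t\ln(m_0+1)$. By Lemma 12, Theorem 4 applies with a $K$ of polynomial length.

The mapping (1) can be evaluated exactly. After the minimum is factored out, (2) can be evaluated to any required number of digits in polynomial time. This proves (ii).

The solution of the GLCP satisfies, for each $i$, either $x_i=0$ or $W^i_j(x)=0$ for some $j$. The matrix of these $n$ equations has positive diagonal and no positive cycle, so it is nonsingular. Hence the coordinates of the solution are rational numbers with denominators at most $2^{\operatorname{poly}(L)}$. They are recovered by continued fractions from an approximation with $\log(1/\epsilon)=\operatorname{poly}(L)$. This proves (i). □

*Remark (a).* Linearity is used only to evaluate the mappings and to round. Theorem 4 applies equally to nonlinear generalized complementarity problems in which every $W^i_j$ obeys the slope conditions imposed on $H_i$ in Definition 1, for a common digraph without positive cycles.

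*Remark (b).* Theorem 5 does not follow from bounds in terms of the handicap. For $a>0$, consider the sign-$P$-matrix given by

$$Nx=(x_1+ax_2,\ x_2+ax_3,\ x_3+ax_1).$$

At $x=(1,0,-a/2)$, the products $x_i(Nx)_i$ are $1$, $0$ and $-a^2/4$. If $\operatorname{diag}(d)N$ has handicap $\kappa$, where $d>0$, it follows that $(1+4\kappa)d_1\ge d_3a^2/4$. Multiplying the three cyclic versions of this inequality gives $1+4\kappa\ge a^2/4$. So even the optimized handicap of [6] can be exponential in $L$.

## 8. Concluding remarks

We have shown that, for Lipschitz systems with strongly increasing diagonal, the absence of positive feedback gives a quasi-polynomial algorithm as well as a unique solution. The slopes enter the running time only through their number of digits. In particular, the condition number that governs the smoothing path of such a GLCP enters only through its logarithm.

We have not obtained a polynomial bound for all sign-$P$-matrices. The loss occurs only in the recursion of Sect. 6, where each eliminated subsystem is solved again for every query. It would be of interest to share work between these calls.

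The polynomials in our bounds have large degree, and we make no claim of practical efficiency. The complexity of the GLCP with a general vertical block $P$-matrix, where uniqueness depends on magnitudes as well as signs, is not settled here.

## References

1. Asadi, A., Chatterjee, K., Ibsen-Jensen, R., Totzke, P. (2026): Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612
2. Bassett, L., Maybee, J., Quirk, J. (1968): Qualitative economics and the scope of the correspondence principle. Econometrica **36**, 544–563
3. Borzechowski, M., Fearnley, J., Gordon, S., Savani, R., Schnider, P., Weber, S. (2024): Two choices are enough for P-LCPs, USOs, and colorful tangents. Proceedings of ICALP 2024, 32:1–32:18
4. Chen, X., Li, Y., Yannakakis, M. (2024): Computing a fixed point of contraction maps in polynomial queries. Proceedings of STOC 2024
5. Cottle, R.W., Dantzig, G.B. (1970): A generalization of the linear complementarity problem. J. Comb. Theory **8**, 79–90
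6. E.-Nagy, M., Végh, L.A. (2026): Handicap reduction for linear complementarity problems. arXiv:2605.10701
7. Gale, D., Nikaido, H. (1965): The Jacobian matrix and global univalence of mappings. Math. Ann. **159**, 81–93
8. Gärtner, B., Sprecher, M. (2011): A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem. arXiv:1112.0217
9. Gortler, S.J., Gotsman, C., Thurston, D. (2006): Discrete one-forms on meshes and applications to 3D mesh parameterization. Comput. Aided Geom. Design **23**, 83–112
10. Iimura, T., Murota, K., Tamura, A. (2005): Discrete fixed point theorem reconsidered. J. Math. Econom. **41**, 1030–1036
11. Kakimura, N. (2006): Sign-solvable linear complementarity problems. Technical Report METR 2006-60, University of Tokyo
12. Kasteleyn, P.W. (1967): Graph theory and crystal physics. In: Harary, F., ed., Graph Theory and Theoretical Physics, pp. 43–110. Academic Press, London
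13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A. (1991): A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin
14. Lovász, L. (1987): Matching structure and the matching lattice. J. Comb. Theory Ser. B **43**, 187–222
15. Ma, H., Végh, L.A., Vladu, A. (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815
16. Mangasarian, O.L. (1976): Linear complementarity problems solvable by a single linear program. Math. Program. **10**, 263–270
17. McCuaig, W. (2004): Pólya's permanent problem. Electron. J. Comb. **11**, R79
18. Peng, J.-M., Lin, Z. (1999): A non-interior continuation method for generalized linear complementarity problems. Math. Program. **86**, 533–563
19. Robertson, N., Seymour, P.D., Thomas, R. (1999): Permanents, Pfaffian orientations, and even directed circuits. Ann. Math. **150**, 929–975
20. Sherali, H.D., Adams, W.P. (1990): A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430
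21. Soulé, C. (2003): Graphic requirements for multistationarity. ComPlexUs **1**, 123–133
22. Vorob'ev, N.N. (1962): Consistent families of measures and their extensions. Theory Probab. Appl. **7**, 147–163
23. Warmuth, M.K., Liao, J., Rätsch, G. (2006): Totally corrective boosting algorithms that maximize the margin. Proceedings of ICML 2006
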